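\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On the Optimal Discretization of Finite-Time Convergent Signed Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed gradient flow (SGF) minimizes gradient-dominated functions on $\R^n$ within a finite time that does not depend on $n$. Its forward Euler discretization is guaranteed to reach relative accuracy $\epsilon$ only after $\cO(n\kappa\ln\frac1\epsilon)$ steps, where $\kappa$ is the condition number. We first prove that this cost is optimal among all deterministic algorithms that see only the signs of the gradient, as long as it is below $e^{n/64}$. Even if the $\ell_1$-norm of the gradient is also revealed, halving the optimality gap takes $\Omega(n\kappa)$ evaluations. We then show that randomization breaks this barrier: a discretization with random time steps replaces $n\kappa$ by $n^{3/4}\kappa$. No randomized sign-only scheme can use fewer than $\Omega(n^{1/3})$ evaluations. The separation also holds for finding stationary points, and the deterministic lower bound extends to matrix-sign and Top-$k$ oracles.
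\end{abstract}

\section{Introduction}
We study the minimization of a smooth, possibly nonconvex function $f:\R^n\to\R$ by means of the $q$-signed gradient flow ($q$-SGF) \cite{cortes,romero},
\begin{equation}\label{eq:sgf}
\dot x=F_q(x)\triangleq-\|\nabla f(x)\|_1^{\frac1{q-1}}\sign(\nabla f(x)),\qquad q\in(1,\infty].
\end{equation}
The sign acts on each entry, and $F_\infty=-\sign(\nabla f)$. If $f$ is $\mu$-gradient dominated of order two, the flow attains the optimal value $f^\star$ in finite time for every $q>2$. For $q=\infty$ this time is at most $\sqrt{2(f(x(0))-f^\star)/\mu}$ in every dimension.

Zhang, Benosman and Romero \cite{source} asked what such guarantees become in discrete time. For an $L$-Lipschitz gradient and $\kappa\triangleq L/\mu$, their analysis of the forward Euler scheme gives
\begin{equation}\label{eq:source}
f(x_T)-f^\star\le\Big(1-\frac1{n\kappa}\Big)^T\big(f(x_0)-f^\star\big).
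\end{equation}
This is $n$ times slower than their rate for the rescaled gradient flow. But Euler's method is only the simplest discretization. One could use adaptive steps, several stages, momentum, or inner iterations for an implicit step. This leads to the question: \textit{how fast can any discretization of the signed gradient flow be?}

\subsection{Contribution}
We settle the dependence on $n$ and $\kappa$ for deterministic schemes: none improves on the factor $n\kappa$ (Theorem~\ref{thm:det}). For $q=\infty$, the lower bound matches \eqref{eq:source} up to the constant in the exponent. Both statements hold for all budgets up to $e^{n/64}$. The main tool is a rank inequality that limits how much descent a finite set of query points can certify.

We then give a randomized scheme whose complexity is of order $n^{3/4}\kappa$ at fixed accuracy (Theorem~\ref{thm:rand}). In the worst case it is therefore polynomially faster than every deterministic scheme. Finally, some power of $n$ is unavoidable for $q=\infty$, even with randomization (Theorem~\ref{thm:randlow}).

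\subsection{Related Work}
Upper bounds for sign descent appear in \cite{karimi,balles,beznosikov,leplat}. In the Euclidean worst case they carry the factor $n$. With full gradients, the optimal complexities are dimension-free, both under gradient dominance \cite{yue,masiha} and for finding stationary points \cite{carmon}. These results therefore cannot explain that factor.

Tao, Yu and Zhang \cite{tao} prove lower bounds for $\ell_1$-stationarity in $\ell_\infty$ geometry. Basu, Kerger and Molinaro \cite{basu} treat convex problems with one bit per query. Anikin et al.\ \cite{anikin} study the full sign vector as an oracle and obtain a bisection-type lower bound of $\log_2\frac1\epsilon$ queries. We know of no earlier $\Omega(n\kappa)$ bound for all deterministic sign-based methods, and of no earlier $o(n)\kappa$ method for this class.

Several ingredients are borrowed. Chewi, Bubeck and Salim \cite{chewi} separate deterministic from randomized methods in one dimension by repeating a single oracle answer and hiding ascent between the queries. We use the same idea. In our setting the queries far outnumber the dimension, and the function must be globally gradient dominated. Bounding a rank by a trace and a Frobenius norm is a standard device \cite{alon}. Our smoothing lemma is a form of Ilmanen's insertion lemma \cite{bernard}, proved with convex envelopes as in \cite{azagra}. Exponentially distributed steps come from Zhang and Cutkosky \cite{cutkosky}, and stepping back after a sign change comes from Rprop \cite{rprop}.

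\section{Preliminaries: Discretizations as Oracle Algorithms}
We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

\begin{assumption}[Smoothness and Gradient Dominance]\label{ass}
The function $f$ has an $L$-Lipschitz gradient and attains its minimum $f^\star$. Moreover, $f(0)-f^\star\le\Delta$ and
\[
\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^\star)\qquad\forall x\in\R^n.
\]
\end{assumption}

This is the setting of \cite[Theorem 3]{source} at order two, also called the Polyak--{\L}ojasiewicz setting.

\begin{definition}[Scheme]
A \emph{$q$-SGF scheme with $T$ queries} knows $n,L,\mu,\Delta$. It evaluates $F_q$ at $T$ points and then outputs a point $\hat x$. Each query, and the output, may depend arbitrarily on the earlier answers. A \emph{randomized} scheme may also use a random seed.
\end{definition}

For $q=\infty$, a query reveals the sign vector. For finite $q$, it also reveals $\|\nabla f\|_1$.

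\begin{example}
The Euler scheme $x_{t+1}=x_t+\frac1{nL}F_2(x_t)$ satisfies \eqref{eq:source}.
\end{example}

\begin{example}\label{ex:euler}
Signs alone give the same rate when $n\kappa\ge2$. Let $x_0=0$ and
\[
x_{t+1}=x_t+h_tF_\infty(x_t),\qquad h_t=\frac{\sqrt{2\mu\Delta_t}}{nL},\qquad \Delta_t=\Big(1-\frac1{n\kappa}\Big)^t\Delta.
\]
If $u=f(x_t)-f^\star\le\Delta_t$, the next gap is at most $u-h_t\sqrt{2\mu u}+\frac{nL}2h_t^2$. This expression is convex in $u$, and it is at most $\Delta_{t+1}$ at $u=0$ and at $u=\Delta_t$. Hence $f(x_t)-f^\star\le\Delta_t$ for all $t$.
\end{example}

\section{Analysis of Deterministic Discretizations of SGF}

\subsection{Optimality of the Euler Scheme}

\begin{theorem}[Deterministic Lower Bound]\label{thm:det}
Let $\kappa\ge C$ and $T+2\le e^{n/64}$, and consider any deterministic $q$-SGF scheme with $T$ queries.
\begin{itemize}
\item[(a)] If $q=\infty$, there is an $f$ satisfying Assumption~\ref{ass} with
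\[
f(\hat x)-f^\star\ge\Delta\exp\Big(-\frac{C(T+2)}{n\kappa}\Big).
\]
\item[(b)] If $q\in(1,\infty]$ and $T+2\le c\,n\kappa$, there is an $f$ satisfying Assumption~\ref{ass} with $f(\hat x)-f^\star\ge\frac23\Delta$.
\end{itemize}
\end{theorem}

The adversary gives the same answer to every query and chooses $f$ afterwards. This is possible because a single orthant contains $n$ nearly orthogonal directions.

\begin{definition}
A finite nonempty set $\cA$ of unit vectors is \emph{$D$-spread} if
\[
\frac1{|\cA|}\sum_{a\in\cA}\ip az^2\le\frac{\|z\|^2}D\qquad\forall z\in\R^n.
\]
\end{definition}

Let $\cA_+$ consist of the $n$ vectors $(e_i+\frac1n\mathbf 1)/\sqrt{1+3/n}$. They have strictly positive entries and a common $\ell_1$-norm. The matrix $I+\frac1n\mathbf 1\mathbf 1^\top$ has operator norm $2$, so $\cA_+$ is $\frac n4$-spread.

\begin{theorem}[Interpolation]\label{thm:interp}
Let $\kappa\ge C$ and $b>0$. Let $\cA$ be $D$-spread, and let $X\subset\R^n$ have $N\le e^{n/64}$ points. There exist $a\in\cA$ and a $\mu$-gradient dominated $f$, with $L$-Lipschitz gradient and $\min f=0$, such that for all $x\in X$,
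\[
\nabla f(x)\text{ is a positive multiple of }a,\qquad b\le f(x)\le b\exp\Big(\frac{CN}{D\kappa}\Big).
\]
If $N\le cD\kappa$, then $\nabla f(x)=\gamma\sqrt{\mu b}\,a$ on $X$, where $\gamma>0$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) Run the scheme and answer $-\mathbf 1$ to every query. Let $X$ consist of the origin, the queries and the output. Apply Theorem~\ref{thm:interp} with $\cA_+$ and $b=\Delta\exp(-4C(T+2)/(n\kappa))$. Then $f(0)\le\Delta$, and all the answers are correct for $f$. The scheme therefore outputs the same $\hat x$ on $f$, and $f(\hat x)\ge b$.

(b) Let $b=\frac23\Delta$. Answer every query with the value that $F_q$ takes when the gradient is $\gamma\sqrt{\mu b}\,a$. This value is the same for all $a\in\cA_+$. For $c$ small enough, Theorem~\ref{thm:interp} gives a consistent $f$ with $b\le f\le\frac32b=\Delta$ on $X$.
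\end{proof}

\begin{remark}\label{rem:stat}
In part (b), gradient dominance gives $\|\nabla f(\hat x)\|^2>\mu\Delta$. Take $\mu=\epsilon^2/\Delta$, where $L\Delta/\epsilon^2\ge C$. Then a deterministic scheme needs at least $\min\{c\,nL\Delta/\epsilon^2,e^{n/64}\}-2$ queries to guarantee $\|\nabla f(\hat x)\|\le\epsilon$. This matches the usual $\cO(nL\Delta/\epsilon^2)$ bound for sign descent.
\end{remark}

To prove Theorem~\ref{thm:interp}, we first assign heights to the points of $X$ and then extend them to a function on $\R^n$.

\subsection{The Descent Certified by a Finite Set}
Suppose the gradient equals $a$ along a chain of closely spaced points. Smoothness then forces $f$ to follow $\ip a\cdot$ along the chain. A set of $N$ points contains many chains, and different directions $a$ may use different ones. The next lemma shows that all these chains share a budget of size $N$.

\begin{lemma}[Rank Inequality]\label{lem:rank}
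Let $\cA$ be $D$-spread and $|X|=N$. For each $e$ in a finite index set, let $a_e\in\cA$, let $x_e^-\ne x_e^+$ be points of $X$, and let $I_e\subseteq[\ip{a_e}{x_e^-},\ip{a_e}{x_e^+}]$ be an interval. Suppose that intervals with the same $a_e$ are disjoint. Then
\[
\sum_e\frac{|I_e|^2}{\|x_e^+-x_e^-\|^2}\le\frac{N|\cA|}D.
\]
\end{lemma}

\begin{proof}
Denote the sum by $\Sigma$ and put $r_e=\|x_e^+-x_e^-\|$. Let $\omega_e(x)$ be the length of $I_e\cap(-\infty,\ip{a_e}x]$. By disjointness,
\begin{equation}\label{eq:bessel}
\sum_e\big(\omega_e(x)-\omega_e(x')\big)^2\le\sum_{a\in\cA}\ip a{x-x'}^2\le\frac{|\cA|}D\|x-x'\|^2.
\end{equation}
Define a square matrix by
\[
B_{e,e'}=\frac{|I_e|}{r_e^2}\big(\omega_{e'}(x_e^+)-\omega_{e'}(x_e^-)\big).
\]
Its rows lie in the span of the $N$ vectors $(\omega_{e'}(x))_{e'}$, $x\in X$, so its rank is at most $N$. Its trace is $\Sigma$, and \eqref{eq:bessel} gives $\|B\|_F^2\le\Sigma|\cA|/D$. The trace is at most the sum of the singular values. Hence $\Sigma^2\le N\|B\|_F^2\le N\Sigma|\cA|/D$.
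\end{proof}

\begin{lemma}[Heights]\label{lem:heights}
Let $\cA$ be $D$-spread, $|X|=N$ and $K\ge1$. There exist $a\in\cA$ and $V:X\to[1,e^{N/(4DK)}]$ such that $\varphi(x)\triangleq\ip ax-V(x)$ satisfies
\begin{equation}\label{eq:heights}
|\varphi(x)-\varphi(x')|\le\min\Big\{\|x-x'\|,\ \frac{K\|x-x'\|^2}{\min\{V(x),V(x')\}}\Big\}\qquad\forall x,x'\in X.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a\in\cA$. An \emph{$a$-climb} is a finite sequence $z_0,z_1,\dots$ in $X$ with heights $u_0=1$ and $u_j\ge1$ such that
\[
u_j=u_{j-1}+\ip a{z_j-z_{j-1}}-c_j,\qquad c_j=\min\Big\{r_j,\frac{Kr_j^2}{u_{j-1}}\Big\},\qquad r_j=\|z_j-z_{j-1}\|.
\]
Let $V_a(x)$ be the supremum of the final heights of the climbs that end at $x$. Then $1\le V_a\le1+\operatorname{diam}X$. For $r=\|x-x'\|$ we have
\[
V_a(x')\ge V_a(x)+\ip a{x'-x}-\min\{r,Kr^2/V_a(x)\}.
\]
Indeed, this is trivial if the right side is at most $1$. Otherwise it follows by appending $x'$ to nearly optimal climbs that end at $x$. Exchanging $x$ and $x'$ gives \eqref{eq:heights} for every $V_a$.

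It remains to find an $a$ for which $V_a$ is small. Choose an arbitrary $a$-climb for each $a$, and let $U_a$ be its final height. Call step $j$ a \emph{record} if $u_j>R_j\triangleq\max_{l<j}u_l$. At a record, $c_j<\ip a{z_j-z_{j-1}}\le r_j$, so $c_j=Kr_j^2/u_{j-1}$.

The numbers $\psi_j=\ip a{z_j}-u_j$ satisfy $\psi_j=\psi_{j-1}+c_j$, so they are nondecreasing. To each record attach the interval
\[
I_j=\big(\psi_{j-1}+R_j,\ \ip a{z_j}\big].
\]
Its left endpoint is at least $\psi_l+u_l=\ip a{z_l}$ for every $l<j$. Thus the intervals of one climb are disjoint, and $I_j\subseteq[\ip a{z_{j-1}},\ip a{z_j}]$. Since $|I_j|=(u_j-R_j)+c_j$,
\[
\frac{|I_j|^2}{r_j^2}\ge\frac{4(u_j-R_j)c_j}{r_j^2}\ge4K\,\frac{u_j-R_j}{R_j}\ge4K\ln\frac{u_j}{R_j}.
\]
The logarithms telescope along the records. Lemma~\ref{lem:rank} therefore gives $4K\sum_a\ln U_a\le N|\cA|/D$. Taking suprema over the climbs, we find an $a$ with $\ln\max_XV_a\le N/(4DK)$.
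\end{proof}

\subsection{Construction of the Hard Function}
An arbitrary smooth extension of these data could have spurious stationary points. We prevent this by making $f$ increase along a direction $v$ that makes a large angle with every line through two queries.

Fix a smooth $\chi:\R\to[0,3]$ with $\chi=0$ on $(-\infty,0.3]$ and $0\le\chi'\le1$, such that $\chi'=1$ on $[0.4,2.1]$ and $\chi'=0$ on $[3,\infty)$. For $u>0$ put
\[
\Psi(u)\triangleq\sum_{k\in\mathbb Z}16^k\chi(4^{-k}u).
\]
Then $\Psi(4u)=16\Psi(u)$, $\Psi'>0$, and $\Psi'=1$ on $[1,1.2]$. The function $u\Psi'(u)/\Psi(u)$ is continuous and periodic in $\ln u$. Hence $\Psi(u)\le\Psi(1)u^{C_0}$ for $u\ge1$, with an absolute constant $C_0$.

\begin{lemma}[Gradient-Dominated Extension]\label{lem:ext}
Let $K\ge1$. Let $a,v$ be unit vectors with $\ip av\ge\frac13$, and let $P$ be the orthogonal projection onto $v^\perp$. Let $X\subseteq\R^n$ be any nonempty set, $V:X\to(0,\infty)$, and $\varphi(x)=\ip ax-V(x)$. Suppose that for all $x,x'\in X$, with $r=\|P(x-x')\|$,
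\begin{equation}\label{eq:ext}
|\varphi(x)-\varphi(x')|\le2\min\Big\{r,\ \frac{Kr^2}{\min\{V(x),V(x')\}}\Big\}.
\end{equation}
Then there is an $f_1:\R^n\to\R$ with minimum $0$ and $C_1K$-Lipschitz gradient such that $\frac12\|\nabla f_1\|^2\ge c_1f_1$ everywhere, and
\[
f_1(x)=\Psi(V(x)),\qquad\nabla f_1(x)=\Psi'(V(x))\,a\qquad\forall x\in X.
\]
Here $c_1,C_1>0$ are absolute constants.
\end{lemma}

The proof is given in Appendix~\ref{app:ext}.

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Let $K=c_1\kappa/C_1\ge1$, and define $\delta>0$ by $\mu\delta^2\Psi(1)=c_1b$. Apply Lemma~\ref{lem:heights} to $X/\delta$ to obtain $a$ and $V$.

A uniformly random unit vector $w$ satisfies $\mathbb P(|\ip wu|>\frac14)\le2e^{-n/32}$ for each unit vector $u$ \cite{ball}. Since $N(N-1)e^{-n/32}<1$, some $w$ has $|\ip wz|\le\|z\|/4$ for all $z\in X-X$. Choose its sign so that $\ip wa\ge0$, and set
\[
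v=\frac{w+a/2}{\|w+a/2\|}.
\]
As $\frac54\le\|w+a/2\|^2\le\frac94$, we have $\ip av\ge\frac13$. For $z\in X-X$ we also have $\ip vz^2\le\frac9{20}\|z\|^2$, and hence $\|z\|^2\le2\|Pz\|^2$. So \eqref{eq:heights} implies \eqref{eq:ext}.

Take $f_1$ from Lemma~\ref{lem:ext} and let
\begin{equation}\label{eq:scale}
f(x)=\frac{\mu\delta^2}{c_1}f_1(x/\delta).
\end{equation}
This function is $\mu$-gradient dominated and has an $L$-Lipschitz gradient. Its values on $X$ are $b\Psi(V)/\Psi(1)\in[b,be^{C_0N/(4DK)}]$. If $N\le cD\kappa$, then $V\le1.2$, so $\nabla f=\sqrt{\mu b/(c_1\Psi(1))}\,a$ on $X$.
\end{proof}

\section{Convergence Rate Analysis of a Randomized Discretization}

\subsection{Algorithm Design}
The hard functions above rise only between query points. A random step detects such a rise in expectation. Algorithm~\ref{alg} uses this fact to confine the discretization error to the coordinates whose sign changes, and it then freezes those coordinates. We write $s_S$ for the vector $s$ with its entries outside $S$ set to zero.

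\begin{algo}[One Epoch of Randomized SGF]\label{alg}
The input is $x\in\R^n$ and $\eta>0$. Set $m=\lceil n^{1/4}\rceil$, $h=\eta/m$, $x_0=y_0=x$, $s=\sign(\nabla f(x))$ and $S_0=\{j:s_j\ne0\}$. For $t=1,\dots,m$:
\begin{enumerate}
\item Draw an independent $\tau_t\sim\mathrm{Exp}(1)$ and query $y_t=x_{t-1}-\tau_th\,s_{S_{t-1}}$.
\item Set $S_t=\{j\in S_{t-1}:\sign(\partial_jf(y_t))=s_j\}$ and $Z_t=S_{t-1}\setminus S_t$.
\item Set $x_t=y_t+h\,s_{Z_t}$.
\end{enumerate}
Return $x_m$.
\end{algo}

An epoch uses $m+1$ queries. It needs only signs, so it is available for every $q$.

\subsection{Convergence Analysis}

\begin{theorem}[Convergence Rate]\label{thm:rand}
Repeating Algorithm~\ref{alg} with predetermined values of $\eta$ gives the following.
\begin{itemize}
\item[(a)] Suppose $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. For $\epsilon^2\le L\Delta$, we obtain $\E\|\nabla f(\hat x)\|\le\epsilon$ with $\cO(n^{3/4}L\Delta/\epsilon^2)$ queries.
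\item[(b)] Suppose Assumption~\ref{ass} holds, and let $\epsilon,\beta\in(0,\frac12]$. We obtain $f(\hat x)-f^\star\le\epsilon\Delta$ with probability at least $1-\beta$, using
\[
\cO\Big(n^{3/4}\kappa\ln\frac1\epsilon+\frac{\sqrt n}\beta\ln^2\frac1\epsilon\Big)\quad\text{queries.}
\]
\end{itemize}
\end{theorem}

The proof rests on a descent inequality in which $\bar L\triangleq5\sqrt n\,L$ replaces the constant $nL$ of the Euler scheme.

\begin{lemma}[Descent over One Epoch]\label{lem:epoch}
If $\nabla f$ is $L$-Lipschitz, then
\[
\E f(x_m)\le f(x)-\eta\|\nabla f(x)\|+\tfrac12\bar L\eta^2.
\]
\end{lemma}

\begin{proof}
Put $g_t=\nabla f(y_t)$, $\nu_t=\|(g_t)_{S_t}\|$ and $A_t=h\ip{g_t}{s_{S_t}}$. Then $A_t=h\|(g_t)_{S_t}\|_1\ge h\nu_t$. Define
\[
\phi_t(u)=f(x_{t-1}-uh\,s_{S_{t-1}})-f(x_{t-1}),\qquad\xi_t=\phi_t(\tau_t)-\phi_t'(\tau_t).
\]
Since $\phi_t(0)=0$ and $\phi_t$ grows at most quadratically, integration by parts shows that $\xi_t$ has mean zero given the past. We also have
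\[
\phi_t'(\tau_t)=-A_t-h\ip{g_t}{s_{Z_t}},\qquad f(x_t)\le f(y_t)+h\ip{g_t}{s_{Z_t}}+\tfrac12Lh^2|Z_t|.
\]
The terms $h\ip{g_t}{s_{Z_t}}$ cancel, leaving
\begin{equation}\label{eq:step}
f(x_t)-f(x_{t-1})\le\xi_t-A_t+\tfrac12Lh^2|Z_t|.
\end{equation}
The sets $Z_t$ are disjoint, so the last terms sum to at most $\frac12Lh^2n$ over the whole epoch.

Next, $\nu_t$ is the norm of the positive part of $(s_jg_{t,j})_{j\in S_{t-1}}$. Replacing $g_t$ by $g_{t-1}$ in this expression gives $\nu_{t-1}$. Hence $\nu_t\ge\nu_{t-1}-L\|y_t-y_{t-1}\|$, and so
\begin{equation}\label{eq:nu}
\nu_t\ge\|\nabla f(x)\|-Lh\sqrt n\sum_{l\le t}(1+\tau_l).
\end{equation}
Sum \eqref{eq:step} and take expectations. Because $m^2\ge\sqrt n$, the total error is at most
\begin{equation}\label{eq:err}
Lh^2\sqrt n\,m(m+1)+\tfrac12Lh^2n\le\tfrac52L\sqrt n\,\eta^2=\tfrac12\bar L\eta^2.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(a)]
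Run $E=\lceil2\bar L\Delta/\epsilon^2\rceil$ epochs with $\eta=\epsilon/\bar L$, and return the starting point of a uniformly chosen epoch. Summing Lemma~\ref{lem:epoch} gives $\E\|\nabla f(\hat x)\|\le\frac\Delta{E\eta}+\frac{\bar L\eta}2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(b)]
We first bound the fluctuations within an epoch. Let $d=\frac12\bar L\eta^2$ and $G=\bar L\eta$. Then $Lh^2n\le d$ and $hG\le2d$. The derivative $\phi_t'$ is $d$-Lipschitz. Also $|\phi_t'(0)+A_{t-1}|\le d$, because $\|x_{t-1}-y_{t-1}\|\le h\sqrt n$.

If $A_{t-1}\le4d$, set $\tilde\xi_t=\xi_t$. Otherwise set $\tilde\xi_t=d(2-3\tau_t+\tau_t^2/2)$. In the second case $\phi_t'(0)\le-3d$, so $\phi_t(\tau_t)\le\tilde\xi_t-2d$. Recall also that $\ip{g_t}{s_{Z_t}}\le0$. Thus in both cases $\tilde\xi_t$ has conditional mean zero, $|\tilde\xi_t|\le5d(1+\tau_t)^2$, and
\[
f(x_t)-f(x_{t-1})\le\tilde\xi_t-h\min\{\nu_t,G\}+\tfrac12Lh^2|Z_t|.
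\]
Put $\zeta_t=\tilde\xi_t+Lh^2\sqrt n\,(m-t+1)(\tau_t-1)$. These are martingale differences with conditional variance at most $Cd^2$. By \eqref{eq:nu} and \eqref{eq:err},
\begin{equation}\label{eq:path}
f(x_m)-f(x)\le-\eta\min\{\|\nabla f(x)\|,G\}+d+\sum_{t\le m}\zeta_t.
\end{equation}

Now suppose the current gap is at most $\Delta'$. Run a \emph{phase} of $E\ge4\bar L/\mu\ge20$ epochs, with $\eta$ chosen so that $d=\Delta'/E$. Then $G\le\sqrt{\mu\Delta'/2}$. If an epoch starts with gap at least $\Delta'/4$, its initial gradient has norm at least $G$, so the right side of \eqref{eq:path} equals $-d+\sum\zeta_t$. For every epoch it is at most $d+\sum\zeta_t$.

By Doob's inequality, all partial sums of the $Em$ variables $\zeta_t$ lie in $[-\Delta'/16,\Delta'/16]$, except with probability at most $Cm/E$. Assume they do. If every epoch starts with gap at least $\Delta'/4$, the final gap is at most $\Delta'-Ed+\Delta'/16$. Otherwise, sum from the last epoch that starts below $\Delta'/4$. The final gap is then at most $\Delta'/4+d+\Delta'/8$. Either way it is at most $\Delta'/2$.

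Run $J=\lceil\log_2\frac1\epsilon\rceil$ phases with $\Delta'=\Delta,\Delta/2,\dots$ and $E=\lceil\max\{4\bar L/\mu,\,CmJ/\beta\}\rceil$. A union bound gives the success probability. The number of queries is $JE(m+1)$.
\end{proof}

\subsection{A Lower Bound in the Randomized Case}

\begin{theorem}[No Dimension-Free Scheme]\label{thm:randlow}
Let $\kappa\ge C$ and $T+1\le c\,n^{1/3}$. For every randomized $\infty$-SGF scheme with $T$ queries, there is an $f$ satisfying Assumption~\ref{ass} such that $f(\hat x)-f^\star\ge\Delta/16$ with probability at least $\frac23$.
\end{theorem}

\begin{proof}
Let $\lambda=n^{-1/3}$. Taking $c$ small, we may assume $\lambda\le\frac18$. Draw $a\in\cA_+$ and $\theta\in[0,1]$ uniformly and independently. Put $\rho_k=4^{k+\theta}/\lambda$ for $k\ge0$. Let $R(x)=4^k$, where $k$ is the least index with $\|x\|\le\rho_k$. Define
\[
X=\Big\{x:\ |\ip ax|\le\tfrac12R(x),\ \ \big|\|x\|-\rho_k\big|\ge4^{k+1}\ \ \forall k\ge0\Big\},\qquad V(x)=R(x)+\ip ax.
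\]

We check \eqref{eq:ext} with $v=a$ and $K=1$. Here $\varphi=-R$, so it suffices to consider $x,x'\in X$ with $R(x)<R(x')=4^l$. These points lie on opposite sides of the sphere of radius $\rho_{l-1}$, so $\|x-x'\|\ge2\cdot4^l$. Since $|\ip a{x-x'}|\le4^l$, we get $r\ge4^l$. Both $|\varphi(x)-\varphi(x')|$ and $V(x)$ are at most $4^l$, which gives \eqref{eq:ext}.

Lemma~\ref{lem:ext} yields $f_1$ with $\sign(\nabla f_1)=\mathbf 1$ on $X$. Since $0\in X$, $V(0)=1$ and $V\ge\frac14$, we have $f_1\ge f_1(0)/16$ on $X$.

Fix a point $x$. As $\|x\|\le4R(x)/\lambda$, Markov's inequality shows that $|\ip ax|>\frac12R(x)$ has probability at most $256/(n\lambda^2)$. The second condition in the definition of $X$ fails only if $\log_4(\lambda\|x\|)-\theta$ is within $C\lambda$ of an integer. Hence $\mathbb P(x\notin X)\le Cn^{-1/3}$.

Rescale by \eqref{eq:scale} with $b=\Delta$. Consider the run in which every answer is $-\mathbf 1$. Its queries and output are independent of $(a,\theta)$, so they all lie in $\delta X$ with probability at least $\frac23$. In that event it is the true run on $f$. Averaging gives a fixed pair $(a,\theta)$ with the same guarantee.
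\end{proof}

\section{Extensions to Other Compressed Gradients}
Theorem~\ref{thm:interp} does not refer to signs. The proof of Theorem~\ref{thm:det} therefore applies unchanged to any algorithm that observes only $Q(\nabla f(x))$ for a fixed map $Q$.

\begin{corollary}\label{cor}
Let $\kappa\ge C$ and $T+2\le e^{n/64}$. Let $\cA$ be $D$-spread, and suppose that for each $t>0$ the value $Q(ta)$ is the same for all $a\in\cA$. Then no deterministic algorithm with $T+2\le cD\kappa$ queries guarantees a gap below $\frac23\Delta$. If $Q(ta)$ is also independent of $t$, the worst-case gap after $T$ queries is at least $\Delta\exp(-C(T+2)/(D\kappa))$.
\end{corollary}

\begin{example}[Matrix Sign]
On $r\times r$ matrices, so that $n=r^2$, let $Q$ return the polar factor. Place the vectors of $\cA_+\subset\R^r$ on the diagonal. The resulting matrices have polar factor $I$ and are $\frac r4$-spread. The argument of Example~\ref{ex:euler} gives the rate $(1-\frac1{r\kappa})^T$. By Corollary~\ref{cor}, this is optimal up to the constant in the exponent.
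\end{example}

\begin{example}[Top-$k$]
Let $Q$ keep the $k$ entries of largest magnitude. The vectors $(2,\dots,2,\pm1,\dots,\pm1)/\sqrt{n+3k}$, with $k$ leading twos, have a common image and are $\frac n{4k}$-spread. Within the range of Corollary~\ref{cor}, halving the gap therefore takes $\Omega(\frac nk\kappa)$ deterministic queries. The iteration $x\mapsto x-Q(\nabla f(x))/L$ attains this order. Error feedback is not covered, since it compresses vectors other than the gradient.
\end{example}

\section{Conclusion}
The factor $n\kappa$ in the Euler discretization of the signed gradient flow is shared by every deterministic discretization. Random time steps combined with freezing reduce it to $n^{3/4}\kappa$.

Several questions remain open. For randomized sign-only schemes, the optimal exponent of $n$ lies between $1/3$ and $3/4$. For finite $q$, our lower bound does not include the factor $\ln\frac1\epsilon$. We have not treated H\"older gradients or budgets beyond $e^{n/64}$. Finally, the hard functions are in general nonconvex and have unbounded sets of minimizers, so the lower bounds make no claim about strongly convex problems.

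\appendix
\section{Smoothing with Prescribed Stationary Points}

\begin{lemma}\label{lem:flat}
Let $\ell:\R^n\to\R$ be $\Lambda$-Lipschitz, with $\Lambda,M>0$. Let $Y\subseteq\R^n$ be a set on which $|\ell(y)-\ell(y')|\le\frac M2\|y-y'\|^2$. There is a function $\tilde\ell$ with $2M$-Lipschitz gradient such that $|\tilde\ell-\ell|\le\frac{\Lambda^2}{2M}$ and $\|\nabla\tilde\ell\|\le3\Lambda$ everywhere, while $\tilde\ell=\ell$ and $\nabla\tilde\ell=0$ on $Y$.
\end{lemma}

\begin{proof}
Let $p(z)=0$ on $Y$ and $p(z)=\Lambda^2/(2M)$ elsewhere. Define
\[
\ell^-(y)=\sup_z\big\{\ell(z)-p(z)-M\|y-z\|^2\big\},\qquad
\ell^+(y)=\inf_z\big\{\ell(z)+p(z)+M\|y-z\|^2\big\}.
\]
The hypotheses give $\ell(z)-\ell(z')\le\frac M2\|z-z'\|^2+p(z)+p(z')$ for all $z,z'$. Hence $\ell-p\le\ell^-\le\ell^+\le\ell+p$.

Let $\Phi$ be the convex envelope of $\ell^++M\|\cdot\|^2$, and put $\tilde\ell=\Phi-M\|\cdot\|^2$. Since $\ell^-+M\|\cdot\|^2$ is convex, $\ell^-\le\tilde\ell\le\ell^+$.

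The function $\ell^++M\|\cdot\|^2$ is an infimum of quadratics with Hessian $4MI$. Its central second differences with increment $z$ are therefore at most $4M\|z\|^2$. Translating convex combinations by $\pm z$ shows that $\Phi$ has the same property. So $\tilde\ell+M\|\cdot\|^2$ is convex and $\tilde\ell-M\|\cdot\|^2$ is concave. It follows that $\tilde\ell$ has a $2M$-Lipschitz gradient.

For $z\in Y$, the bounds $\ell^-\le\tilde\ell\le\ell^+$ give $|\tilde\ell(y)-\ell(z)|\le M\|y-z\|^2$, which proves the claims on $Y$. Finally, moving a distance $r$ along the gradient gives $r\|\nabla\tilde\ell(y)\|-Mr^2\le\Lambda r+\Lambda^2/M$. Take $r=\Lambda/M$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
\begin{proof}
By \eqref{eq:ext}, the rule $\ell(Px)=\varphi(x)$ defines a $2$-Lipschitz function on $PX$. Extend it to a $2$-Lipschitz function on $\R^n$. Then $W(x)\triangleq\ip ax-\ell(Px)$ equals $V$ on $X$.

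For $k\in\mathbb Z$, put $s_k=4^k$ and $X_k=\{x\in X:V(x)\ge s_k/4\}$. On $PX_k$, condition \eqref{eq:ext} gives $|\ell(y)-\ell(y')|\le8K\|y-y'\|^2/s_k$. Apply Lemma~\ref{lem:flat} with $Y=PX_k$ and $M=40K/s_k$, and call the result $\ell_k$. The function $W_k(x)=\ip ax-\ell_k(Px)$ has an $(80K/s_k)$-Lipschitz gradient and satisfies
\[
|W_k-W|\le\frac{s_k}{20},\qquad\|\nabla W_k\|\le7,\qquad\ip{\nabla W_k}v=\ip av\ge\frac13.
\]
On $X_k$ we have $W_k=V$ and $\nabla W_k=a$. Define
\[
f_1=\sum_{k\in\mathbb Z}s_k^2\,\chi(W_k/s_k).
\]

\emph{Smoothness.} The $k$th term and its gradient vanish where $W\le s_k/4$. Its gradient also vanishes where $W\ge4s_k$. The term is $\cO(s_k^2)$ and its gradient is $\cO(s_k)$, so both series converge locally uniformly. The gradient of the $k$th term, $s_k\chi'(W_k/s_k)\nabla W_k$, is Lipschitz with constant $49\|\chi''\|_\infty+80K$. At any point, at most two of these gradients are nonzero. Thus at most four terms contribute to $\nabla f_1(x)-\nabla f_1(x')$, and $\nabla f_1$ is $C_1K$-Lipschitz.

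\emph{Gradient dominance.} We have $f_1\ge0$, with equality on $\{W\le0\}$. This set is nonempty, because $W$ decreases linearly along $-v$. Where $W>0$,
\[
f_1\le3\sum_{k:\,s_k<4W}s_k^2\le52W^2.
\]
Choose $k$ with $W/s_k\in[\frac12,2]$, so that $\chi'(W_k/s_k)=1$. Every term is nondecreasing along $v$. Therefore $\ip{\nabla f_1}v\ge s_k/3\ge W/6$, and we may take $c_1=1/3744$.

\emph{Interpolation.} Let $x\in X$. If $x\in X_k$, the $k$th term has value $s_k^2\chi(V(x)/s_k)$ and gradient $s_k\chi'(V(x)/s_k)\,a$. If $x\notin X_k$, the same formulas hold because all these quantities vanish. Summing over $k$ completes the proof.
\end{proof}

\end{document}
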